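\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usetikzlibrary{automata}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand\R{\mathbb{R}}
\newcommand\Rp{\mathbb{R}^{+}}
\newcommand\Rbar{\overline{\mathbb{R}}}
\newcommand\Min{\ensuremath{\mathsf{Min}}}
\newcommand\Max{\ensuremath{\mathsf{Max}}}
\newcommand\Val{\mathsf{Val}}
\newcommand\DVal{\mathsf{DVal}}
\newcommand\game{\mathcal{G}}
\newcommand\sys{\mathcal{S}}
\newcommand\str{\mathcal{R}}
\newcommand\eps{\varepsilon}
\renewcommand\leq{\leqslant}
\renewcommand\geq{\geqslant}

\begin{document}

\title[One-clock games with nonlinear prices or a deadline]{One-Clock Priced Timed Games\\ with Nonlinear Prices or a Deadline}
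\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a priced timed game, two opponents move in a timed automaton, and one of them tries to reach a target at the least cost. The value is known to be computable for turn-based games with one bounded clock and constant integer weights. We show that the clock need not be bounded and that the weights need not be constant. Let the cost of a transition be a function of the clock, and the cost of waiting be the increment of such a function. If the guards and these functions, of arbitrary sign, are definable in an o-minimal structure on the additive reals, then so is the value, uniformly in parameters. Hence the value is computable for semialgebraic prices. For polynomial prices, the value problem is in EXPSPACE. In contrast, we prove that a deadline on the total duration makes the value problem undecidable, already for one fixed game with one bounded clock and constant integer weights. This requires negative rates: for games of that kind, the value under a deadline is computable if all rates are non-negative, and also if the game is negative-reset-acyclic.
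\end{abstract}

\maketitle

\section{Introduction}

The design of a real-time controller can be phrased as a game against the environment. When the controller has to complete a task cheaply, the usual model is that of \emph{priced timed games} (PTGs). The arena is a timed automaton~\cite{AD94} whose locations are shared between two players, \Min{} and \Max. The owner of the current location selects a delay and a transition. Waiting is charged at a \emph{rate} attached to the location, and each transition has a \emph{weight}. The \emph{value} is the infimum of the costs within which \Min{} can force a visit to the target. The \emph{value problem} asks whether it is at most a given rational. All games in this article are turn-based.

The value problem is undecidable with two clocks~\cite{GOVW}. With one clock and weights of both signs, Brihaye, Geeraerts, Haddad, Lefaucheux and Monmege~\cite{BGH22} solved the \emph{simple} and the \emph{negative-reset-acyclic} games. Monmege, Parreaux and Reynier~\cite{MPR22} then solved all games whose clock is bounded. One motivation given in~\cite{BGH22} is the electricity bill of a house that both consumes and produces power. This example calls for two features that the model lacks: tariffs and production vary with time, and tasks come with a deadline. We study the effect of each feature on one-clock games. The first preserves decidability in great generality, whereas the second destroys it.

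\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex,minimum size=7mm]
\node[draw,rectangle,label=above:$1$] (a) at (0,0) {$\ell_1$};
\node[draw,circle,label=right:{urgent}] (b) at (2.6,0) {$\ell_2$};
\node[draw,circle,accepting] (f) at (1.3,-1.5) {$\ell_f$};
\path[->] (a) edge (b)
 (a) edge node[left] {$-1$} (f)
 (b) edge (f)
 (b) edge[loop above] node {$-(2x^2-1)^2$} (b);
\end{tikzpicture}
\qquad
\begin{tikzpicture}[>=latex,xscale=3.2,yscale=1.4]
\draw[->] (0,0) -- (1.15,0) node[below] {$x$};
\draw[->] (0,-1.1) -- (0,1) node[right] {$\Val(\ell_1,x)$};
\draw[thick] (0,0.707) -- (0.707,0);
\draw[thick] (0.707,-0.707) -- (1,-1);
\draw[dotted] (0.707,0) -- (0.707,-0.707);
\node at (0.707,0) {$\bullet$};
\node at (0.707,-0.707) {$\circ$};
\node[left] at (0,0.707) {$1/\sqrt2$};
\node[left] at (0,-1) {$-1$};
\node[above] at (1,0) {$1$};
\end{tikzpicture}
\caption{A game with a polynomial price, and the value of $\ell_1$. All guards are $x\in[0,1]$, there is no reset, and missing prices are $0$.}
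\label{fig:ex}
\end{figure}

Figure~\ref{fig:ex} shows what changes when prices depend on the clock $x$. Location $\ell_2$ belongs to \Min, and no time may pass there. Unless $x=1/\sqrt2$, the loop has a negative price, and the value of $\ell_2$ is $-\infty$. In $\ell_1$, which has rate $1$, player \Max{} therefore waits until $x=1/\sqrt2$ if that is still possible, and then moves to $\ell_2$. Otherwise it waits until $x=1$ and moves to the target $\ell_f$. The value is irrational at $0$, it is discontinuous inside a region, and instantaneous cycles have negative costs arbitrarily close to $0$. The proofs in~\cite{BGH22,MPR22} rest on continuity within regions and on the integrality of such cycles, so a different argument is needed.

\subsection*{Related work.}
PTGs were studied in~\cite{ABM04,BCFL04}. Undecidability with several clocks was shown in~\cite{BBR05} for the existence of a strategy meeting a threshold, and in~\cite{BJM15} for the value problem. Guilmant, Ouaknine, Vialard and Wuttke~\cite{GOVW} prove the latter undecidable with two clocks, non-negative weights and bounded duration. Their reduction tests and resets both clocks. Vialard and Ouaknine~\cite{VO26} show that the value of a time-bounded game can be approximated.

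One-clock games with non-negative weights were solved in~\cite{BLMR06}, and then in exponential time in~\cite{Rut11,HIM13}. They are PSPACE-hard~\cite{FIS20}. The results closest to ours are those of~\cite{BGH22,MPR22} for weights of both signs. Both articles assume constant integer weights and a bounded clock, and both point out that the usual way of bounding clocks does not apply to games.

Nonlinear prices have been considered for a single player and several clocks. Optimal reachability is decidable for concave prices~\cite{JT08} and undecidable for general nonlinear ones~\cite{BKT16}. O-minimality has been used for weighted hybrid games in which every transition resets all variables~\cite{BBC09}, and for untimed stochastic games~\cite{BGV15}. Neither setting has our main difficulty, which is that a clock keeps running through unboundedly many moves.

\subsection*{Contributions.}
Our main result (Theorem~\ref{thm:main}) is that \emph{a one-clock PTG whose guards and prices are definable in an o-minimal expansion of $(\R,<,+,1)$ has a definable value}. The cost of waiting must be additive, as it is when it is the integral of a clock-dependent rate. There is no assumption on signs, continuity, resets or cycles, and the clock may be unbounded. The result is uniform in parameters, and it is effective when the structure has a decidable theory. In particular, the value is computable for semialgebraic prices. For polynomial prices we obtain an exponential bound on the number of pieces of the value, and an EXPSPACE algorithm (Theorem~\ref{thm:poly}). The proofs use no earlier result on one-clock games, so they also give a short new proof of decidability for the games of~\cite{MPR22}.

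We then return to constant integer weights and a bounded clock, and require \Min{} to reach the target within $T$ time units. We prove that \emph{this deadline makes the value problem undecidable}, for a fixed game and with $T$ as the only input (Theorem~\ref{thm:undec}). So a second clock is already too much when it is never reset and is only compared with an upper bound at the end of the play. On the other hand, Theorem~\ref{thm:main} lets us compute the value under a deadline when the rates are non-negative, and for the negative-reset-acyclic games of~\cite{BGH22} (Theorem~\ref{thm:dec}). By~\cite{MPR22}, the small negative cycles excluded in~\cite{BGH22} do not affect decidability when there is no deadline. With a deadline, they do.

\section{Priced timed games}\label{sec:ptg}

\subsection{Notations and definitions}
Let $\Rp=[0,+\infty)$ and $\Rbar=\R\cup\{-\infty,+\infty\}$. We set $\inf\emptyset=+\infty$, $\sup\emptyset=-\infty$, and $\pm\infty+t=\pm\infty$ for real $t$. Vectors and functions are ordered pointwise, and $v+t$ adds $t$ to all coordinates of $v$. Intervals may be open or closed at either end, unbounded, or singletons. A \emph{post-fixed point} of a map $f$ is an element $w$ with $w\leq f(w)$. By the Knaster--Tarski theorem, a monotone map on a complete lattice has a greatest fixed point, which is above all post-fixed points.

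\begin{defi}
A (one-clock) \emph{PTG} $\game$ consists of:
\begin{itemize}
\item a finite set of locations $L=L_{\Min}\uplus L_{\Max}\uplus L_f$, where those of $L_f$ are \emph{final}, and a set $L_u\subseteq L\setminus L_f$ of \emph{urgent} locations;
\item a finite set $\Delta$ of transitions $\delta=(\ell,I,R,\ell')$, with $\ell\notin L_f$, a \emph{guard} $I\subseteq\Rp$ and a Boolean $R$ that indicates a reset;
\item a \emph{potential} $P_\ell\colon\Rp\to\R$ for each $\ell\notin L_f$, a \emph{price} $\pi_\delta\colon\Rp\to\R$ for each $\delta\in\Delta$, and a \emph{final cost} $\varphi_\ell\colon\Rp\to\Rbar$ for each $\ell\in L_f$.
\end{itemize}
\end{defi}

A \emph{configuration} is a pair $(\ell,x)\in L\times\Rp$. To make a \emph{move} from it, the owner of $\ell$ chooses $y\geq x$, with $y=x$ if $\ell$ is urgent, and a transition $\delta=(\ell,I,R,\ell')$ with $y\in I$. The move has duration $y-x$ and cost
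\[P_\ell(y)-P_\ell(x)+\pi_\delta(y).\]
It leads to $(\ell',y')$, where $y'=0$ if $\delta$ resets the clock and $y'=y$ otherwise. A non-final configuration is \emph{live} if it has a move, and a \emph{deadlock} otherwise.

A \emph{play} is a sequence of consecutive moves. Its cost and duration are the sums of those of its moves. It is \emph{completed} if it is infinite or cannot be extended. The \emph{price} of a completed play is its cost plus $\varphi_\ell(x)$ if it ends in a final configuration $(\ell,x)$, and $+\infty$ in all other cases. A \emph{strategy} of \Min{} chooses a move after each finite play that ends in a live configuration of \Min. The \emph{value} $\Val(s)$ of a configuration $s$ is the infimum, over the strategies of \Min, of the supremum of the prices of the completed plays from $s$ that conform with the strategy.

We call $\game$ \emph{polynomial} if its guards are intervals with rational or infinite endpoints and all $P_\ell$, $\pi_\delta$, $\varphi_\ell$ are polynomials. These are given by the lists of all their coefficients, which are rationals written in binary. We call $\game$ \emph{classical} if, moreover, the guards are bounded, each $\pi_\delta$ is an integer (the weight of $\delta$), each $P_\ell$ is linear with integer slope (the rate of $\ell$), and each $\varphi_\ell$ is affine. Classical PTGs are the games of~\cite{BGH22}.

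\subsection{Properties of the value}
Once the potential of a location is added to its value, waiting becomes free. The optimality equations then take the following form.

\begin{defi}[Systems]
A \emph{system} $\sys$ consists of an interval $I$, a finite set of locations $Q=Q^-\uplus Q^+\uplus Q^0$, and a map $F\colon I\times\Rbar^Q\to\Rbar^Q$ such that each $F(x,\cdot)$ is monotone and
\begin{equation}\label{eq:sub}
F(x,v+t)\leq F(x,v)+t\qquad\text{for all real }t\geq0 .
\end{equation}
Its \emph{solution} is the greatest fixed point of the operator $\Phi$ defined on functions $W\colon I\to\Rbar^Q$ by
\[
\Phi(W)_\ell(x)=
\begin{cases}
\inf_{y\in I,\ y\geq x}F_\ell(y,W(y))&\text{if }\ell\in Q^-,\\
\sup_{y\in I,\ y\geq x}F_\ell(y,W(y))&\text{if }\ell\in Q^+,\\
F_\ell(x,W(x))&\text{if }\ell\in Q^0.
\end{cases}
\]
The locations of $Q^-\cup Q^+$ are called \emph{waiting}, and those of $Q^0$ \emph{urgent}.
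\end{defi}

Condition~\eqref{eq:sub} also gives $F(x,v)-t\leq F(x,v-t)$ for $t\geq0$. Let $V$ be the solution. For $\ell\in Q^-$, the function $V_\ell$ is non-decreasing and $V_\ell(x)\leq F_\ell(x,V(x))$. For $\ell\in Q^+$, it is non-increasing and $V_\ell(x)\geq F_\ell(x,V(x))$.

Given a PTG, let $Q^-=L_{\Min}\setminus L_u$, $Q^+=L_{\Max}\setminus L_u$ and $Q^0=L_u$. For each $w\in\Rbar^Q$, which stands for the values after a reset, we define a system $\sys^w$ on $\Rp$. Let $F^w_\ell(y,v)$ be the minimum (if $\ell\in L_{\Min}$) or the maximum (if $\ell\in L_{\Max}$), over the transitions $\delta=(\ell,I,R,\ell')$ with $y\in I$, of
\[
P_\ell(y)+\pi_\delta(y)+
\begin{cases}
\varphi_{\ell'}(y')&\text{if $\ell'$ is final},\\
+\infty&\text{if $(\ell',y')$ is a deadlock},\\
w_{\ell'}-P_{\ell'}(0)&\text{if $(\ell',y')$ is live and $\delta$ resets the clock},\\
v_{\ell'}-P_{\ell'}(y)&\text{otherwise}.
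\end{cases}
\]
Let $\Phi^w$ be the operator of $\sys^w$, and let $\Gamma(W)=\Phi^{W(0)}(W)$. The operator $\Gamma$ is monotone. For classical games, the first item below corresponds to~\cite[Theorem~2.4]{MPR22}.

\begin{lem}\label{lem:value}
Let $V$ be the greatest fixed point of $\Gamma$. Then:
\begin{enumerate}
\item $\Val(\ell,x)=V_\ell(x)-P_\ell(x)$ for all live configurations $(\ell,x)$;
\item $V$ is the solution of $\sys^{V(0)}$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) For a function $W$, let $\widehat W(\ell,x)$ be $\varphi_\ell(x)$ on final configurations, $+\infty$ on deadlocks, and $W_\ell(x)-P_\ell(x)$ on live configurations. By construction, $\Gamma(W)_\ell(x)-P_\ell(x)$ is the infimum (for \Min) or the supremum (for \Max) of $c+\widehat W(s')$ over the moves from $(\ell,x)$, where $c$ is the cost of the move and $s'$ is its destination.

Let $b<\widehat V(s)$ be a real number. Consider the property that the cost so far, plus $\widehat V$ of the current configuration, exceeds $b$. As $V=\Gamma(V)$, it is preserved by every move of \Min{} and by some move of \Max. So every strategy of \Min{} admits a completed play from $s$ of price greater than $b$. Hence $\widehat V\leq\Val$.

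Conversely, let $W_\ell(x)$ be $\Val(\ell,x)+P_\ell(x)$ on live configurations and $-\infty$ on deadlocks, so that $\widehat W=\Val$. Let $(\ell,x)$ be live and let $b>\Gamma(W)_\ell(x)-P_\ell(x)$ be real. Then \Min{} can ensure that the first move satisfies $c+\Val(s')<b$, and can continue with a strategy that guarantees $b-c$ from $s'$. So $\Val(\ell,x)\leq b$. This shows $W\leq\Gamma(W)$, whence $W\leq V$.

(2) Let $V'$ be the solution of $\sys^{V(0)}$. As $V$ is a fixed point of $\Phi^{V(0)}$, we have $V\leq V'$. Then $V'=\Phi^{V(0)}(V')\leq\Gamma(V')$, so $V'\leq V$.
\end{proof}

\subsection{Definable priced timed games}
Let $\str$ be a first-order structure that expands $(\R,<,+,1)$. \emph{Definable} means definable by a formula of $\str$ without real constants, elements of $\Rbar$ being coded by pairs of reals. The structure is \emph{o-minimal} if, for every definable $X\subseteq\R^{j+1}$ and every $a\in\R^j$, the set $\{x\mid(a,x)\in X\}$ is a finite union of intervals. We use the following consequence of the monotonicity and uniform finiteness theorems~\cite[Chapter~3]{vdD98}.

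\begin{quote}
(M) If $\str$ is o-minimal and $(f_a)_a$ is a definable family of $\Rbar$-valued functions on intervals, then there is an integer $p$ such that the domain of each $f_a$ splits into at most $p$ intervals on which $f_a$ is monotone.
\end{quote}

A \emph{definable family of PTGs} $(\game_a)_{a\in\R^j}$ has fixed locations and transitions. Its guards, potentials, prices and final costs are definable in terms of $(a,x)$.

\begin{thm}\label{thm:main}
Let $\str$ be an o-minimal expansion of $(\R,<,+,1)$, and let $(\game_a)_a$ be a definable family of one-clock PTGs. For every location $\ell$, the function $(a,x)\mapsto\Val_{\game_a}(\ell,x)$ is definable. If the theory of $\str$ is decidable, a formula for this function can be computed from formulas for the family.
\end{thm}

The structure $(\R,<,+,1)$ and the real field are o-minimal, decidable, and have effective quantifier elimination. So piecewise affine prices with rational coefficients and cutpoints give a computable value of the same kind. Semialgebraic prices give a computable semialgebraic value, and one can compute the set of parameters for which it meets a threshold. The real exponential field is o-minimal~\cite{Wil96}, and it is decidable if Schanuel's conjecture holds~\cite{MW96}. For polynomial prices we have explicit bounds.

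\begin{thm}\label{thm:poly}
Let $\game$ be a polynomial one-clock PTG whose polynomials have degree at most $d$. Then $\Rp$ splits into at most exponentially many intervals (in the size of $\game$) on each of which every function $\Val(\ell,\cdot)$ is a polynomial of degree at most $d$ or an infinite constant. Given $\game$, $\ell$ and rationals $x,c$, deciding whether $\Val(\ell,x)\leq c$ is in EXPSPACE.
\end{thm}

\subsubsection*{Proof strategy}
By Lemma~\ref{lem:value}, resets only contribute the parameter $w$, so we study the solution $V$ of a system. As in~\cite{BLMR06,Rut11,BGH22}, we argue by induction on the number of waiting locations, and we compare with games in which locations are made urgent. Those articles eliminate a location of least rate. Here the location to be eliminated changes with the clock value, and the task is to show that it changes rarely.

A \emph{plateau} is a non-empty set $\{x\in I\mid V_\ell(x)=c\}$, where $\ell$ is waiting and $c\in\Rbar$. Plateaus are intervals, since $V_\ell$ is monotone. On a plateau, $V$ solves a system with one waiting location fewer (Lemma~\ref{lem:freeze}). The central step (Proposition~\ref{prop:key}) is that, outside a \emph{bounded number} of plateaus, $V$ agrees with the value of a game in which nobody waits. By induction, $V$ is then described by boundedly many real numbers. We do not have to follow the clock to find these numbers, because $V$ is the greatest post-fixed point that has such a description.

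\section{Systems with only urgent locations}\label{sec:urgent}

Fix a system $\sys$. We make all its locations urgent. To keep the relevant values finite, we truncate them. We also allow a small surcharge, which will provide strict inequalities. For reals $k>0$ and $\eps\geq0$, let
\[
G^{k,\eps}_\ell(x,v)=
\begin{cases}
\max\bigl(-k,\ \min(k,\ F_\ell(x,v)+\eps)\bigr)&\text{if $\ell$ is waiting},\\
F_\ell(x,v)&\text{if $\ell$ is urgent}.
\end{cases}
\]
Let $U^{k,\eps}(x)\in\Rbar^Q$ be the greatest fixed point of $G^{k,\eps}(x,\cdot)$. Its waiting coordinates lie in $[-k,k]$, and it is non-decreasing in $\eps$. If there is no waiting location, $U^{k,\eps}$ is the solution of $\sys$.

\subsection{A particular clock value}

\begin{lem}\label{lem:urgent}
Let $x\in I$, $k>0$ and $\eps\geq0$.
\begin{enumerate}
\item Let $v\in\Rbar^Q$ and $t\geq0$. If $v_\ell\leq F_\ell(x,v)$ for all urgent $\ell$, and $v_\ell\leq U^{k,\eps}_\ell(x)+t$ for all waiting $\ell$, then $v\leq U^{k,\eps}(x)+t$.
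\item $U^{k,0}(x)=\inf_{\eta>0}U^{k,\eta}(x)$.
\end{enumerate}
\end{lem}
\begin{proof}
We omit $x$ and $k$.

(1) Let $u=\max(U^\eps,v-t)$. If $u_\ell=U^\eps_\ell$, then $u_\ell=G^\eps_\ell(U^\eps)\leq G^\eps_\ell(u)$. Otherwise $\ell$ is urgent, and $u_\ell=v_\ell-t\leq F_\ell(v-t)\leq G^\eps_\ell(u)$. So $u$ is a post-fixed point, and $u\leq U^\eps$.

(2) We may assume that there is a waiting location. Let $u$ be the infimum, so that $u\geq U^0$. Let $t_\eta$ be the largest difference $U^\eta_\ell-u_\ell$ over waiting $\ell$. It tends to $0$ with $\eta$. Item~(1) gives $U^\eta\leq U^{\eta'}+t_\eta$ for all $\eta'>0$, hence $U^\eta\leq u+t_\eta$. Therefore $u\leq G^\eta(U^\eta)\leq G^0(u)+t_\eta+\eta$. In the limit $u\leq G^0(u)$, so $u\leq U^0$.
\end{proof}

\subsection{Dependence on the clock value}

\begin{defi}
A system is \emph{$p$-ordered} if, for all $k>0$ and $\eps\geq0$, the interval $I$ splits into at most $p$ intervals on each of which the functions $U^{k,\eps}_\ell$ and $U^{k,\eps}_\ell-U^{k,\eps}_m$ are monotone, for all waiting $\ell$ and $m$. The partition may depend on $k$ and $\eps$.
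\end{defi}

In a \emph{definable family of systems}, the sets $Q^-,Q^+,Q^0$ are fixed, while $I$ and $F$ are definable in terms of a parameter that ranges over a definable set.

\begin{lem}\label{lem:ordered}
Let $\str$ be o-minimal. For every definable family of systems, $U^{k,\eps}(x)$ is definable in terms of $k,\eps,x$ and the parameter, and there is $p$ such that all systems of the family are $p$-ordered. If the theory of $\str$ is decidable, such a $p$ is computable.
\end{lem}
\begin{proof}
Being the greatest fixed point of a definable map on $\Rbar^Q$ is a first-order property. The existence of $p$ follows from~(M), by taking a common refinement of finitely many partitions. For a given $p$, the statement that all systems are $p$-ordered is a first-order sentence, so we can test $p=1,2,\ldots$ in turn.
\end{proof}

A system is \emph{polynomial of degree $d$ with $A$ atoms} if the $F_\ell(x,v)$ are built with $\min$ and $\max$ from at most $A$ atoms in total. An \emph{atom} has the form $h(x)+v_j$, or $h(x)$, or $\pm\infty$, where $h$ is a real polynomial of degree at most $d$. The next proof adapts the analysis of possible cutpoints in~\cite[Section~4]{BGH22}.

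\begin{lem}\label{lem:polyordered}
Consider a polynomial system of degree $d$ with $A$ atoms. Let $B=A+2|Q|$ and $p=2d(B+2)4^{B}+1$. The system is $p$-ordered. Moreover, on each interval of the partition, each coordinate of $U^{k,\eps}$ is a polynomial of degree at most $d$ or an infinite constant.
\end{lem}
\begin{proof}
The map $G=G^{k,\eps}$ is built from at most $B$ atoms. Let $H$ be the list of their polynomials $h$. Let $\mathcal F$ be the set of sums of sublists of $H$, so that $0\in\mathcal F$ and $|\mathcal F|\leq2^B$.

Fix $x$ and let $u=U^{k,\eps}(x)$. We claim that each finite $u_\ell$ equals $f(x)$ for some $f\in\mathcal F$. When $u_\ell$ is finite, call an atom of $G_\ell$ \emph{tight} if it evaluates to $u_\ell$ at $(x,u)$. Draw an edge from $\ell$ to $j$ for each tight atom $h+v_j$ of $G_\ell$. Let $Z$ be the set of those $\ell$ with $u_\ell$ finite from which no location with a tight atom of the form $h$ is reachable. Outside $Z$, a simple path proves the claim.

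Now add a small $\eta>0$ to the coordinates of $u$ in $Z$. The set $Z$ is closed under edges. So, for $\ell\in Z$, every atom of $G_\ell$ that was at least $u_\ell$ is now at least $u_\ell+\eta$. The new vector is thus a post-fixed point. Hence $Z$ is empty, and the claim holds.

Cut $I$ at the roots of the non-zero polynomials among $f-\tilde f-h$ and $(f-\tilde f)'$, for $f,\tilde f\in\mathcal F$ and $h\in H\cup\{0\}$, keeping the roots as singletons. This gives at most $p$ intervals. Let $q,\tilde q\in(\mathcal F\cup\{\pm\infty\})^Q$. Within one interval, the truth of $q(x)\leq G(x,q(x))$ and that of $q(x)\leq\tilde q(x)$ do not depend on $x$. By the claim, $U^{k,\eps}(x)$ is the greatest post-fixed point of the form $q(x)$. So a single $q$ gives $U^{k,\eps}$ on the whole interval. Its finite coordinates and their differences are monotone there.
\end{proof}

\section{Definability of the value of general PTGs}\label{sec:general}

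In the first three subsections, $\sys$ is a system with solution $V$ and with $n$ waiting locations. No regularity of $F$ in $x$ is assumed. For $k>0$, let
\[I_k=\{x\in I\mid -k\leq V_\ell(x)\leq k\text{ for all waiting }\ell\}.\]
This set is an interval, because these $V_\ell$ are monotone.

\subsection{The $\sys[J,b,m,c]$ construction}
Let $J\subseteq I$ be a non-empty interval and let $b\in\Rbar^{Q^-\cup Q^+}$. The system $\sys[J,b]$ on $J$ is obtained by replacing $F_\ell$ with $\min(F_\ell,b_\ell)$ for $\ell\in Q^-$, and with $\max(F_\ell,b_\ell)$ for $\ell\in Q^+$. As in the $\mathtt{wait}$ construction of~\cite{BGH22}, the number $b_\ell$ stands for the option of waiting beyond $J$. For a waiting location $m$ and $c\in\Rbar$, the system $\sys[J,b,m,c]$ is obtained from $\sys[J,b]$ by \emph{freezing} $m$: we make $m$ urgent and replace its map with the constant $c$.

\begin{lem}\label{lem:freeze}
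For every non-empty interval $J\subseteq I$ there is $b$ such that $V|_J$ is the solution of $\sys[J,b]$. If a waiting location $m$ satisfies $V_m=c$ on $J$, then $V|_J$ is also the solution of $\sys[J,b,m,c]$.
\end{lem}
\begin{proof}
Let $b_\ell$ be the infimum (for $\ell\in Q^-$) or the supremum (for $\ell\in Q^+$) of $F_\ell(y,V(y))$ over the $y\in I$ that exceed all points of $J$. Let $\Phi'$ be the operator of either new system, and let $V'$ be its solution. The function $V|_J$ is a fixed point of $\Phi'$, so $V|_J\leq V'$.

Let $W$ be $V'$ on $J$ and $V$ elsewhere. Then $V\leq W$, so $V\leq\Phi(W)$. If $x\notin J$, or if $\ell$ is frozen, then $W_\ell(x)=V_\ell(x)\leq\Phi(W)_\ell(x)$. Otherwise $\Phi(W)_\ell(x)=\Phi'(V')_\ell(x)=W_\ell(x)$. So $W$ is a post-fixed point of $\Phi$, and $V'\leq V|_J$.
\end{proof}

\subsection{Comparison with urgent systems}
We try to raise or lower $V$ by means of a shifted copy of $U^{k,\eps}$, where the shift may depend on the clock. The next lemma says that any such change must break the monotonicity of some coordinate. Its two halves follow the pattern of Perron's method and of comparison with a strict supersolution~\cite{CIL92}.

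\begin{lem}\label{lem:compare}
Let $k>0$, $\eps>0$, $\emptyset\neq X\subseteq I_k$ and $g\colon X\to\Rp$.
\begin{enumerate}
\item Let $W$ be $\max(V,U^{k,0}-g)$ on $X$, and $V$ elsewhere. If $W_\ell$ is non-decreasing on $I$ for all $\ell\in Q^-$, then $W=V$.
\item Let $W$ be $\min(V,U^{k,\eps}+g)$ on $X$, and $V$ elsewhere. If $W_\ell$ is non-increasing on $I$ for all $\ell\in Q^+$, then $W=V$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Write $U=U^{k,0}$. Suppose that $W_\ell(y)>V_\ell(y)$. Then $y\in X$ and $W_\ell(y)=U_\ell(y)-g(y)$. If $\ell$ is waiting, this forces $U_\ell(y)>-k$. Whether $\ell$ is waiting or not, we thus have $U_\ell(y)\leq F_\ell(y,U(y))$. By~\eqref{eq:sub} and monotonicity,
\begin{equation}\label{eq:raise}
W_\ell(y)\leq F_\ell(y,U(y)-g(y))\leq F_\ell(y,W(y)).
\end{equation}
We check that $W\leq\Phi(W)$.
\begin{itemize}
\item Let $\ell\in Q^+\cup Q^0$. Where $W_\ell>V_\ell$, use~\eqref{eq:raise}. Elsewhere, use $V=\Phi(V)\leq\Phi(W)$.
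\item Let $\ell\in Q^-$. Since also $V_\ell(y)\leq F_\ell(y,V(y))$, we have $W_\ell(y)\leq F_\ell(y,W(y))$ for \emph{all} $y\in I$. As $W_\ell$ is non-decreasing, $W_\ell(x)\leq\inf_{y\geq x}F_\ell(y,W(y))$.
\end{itemize}
Hence $W\leq V$, and so $W=V$.

(2) Write $U=U^{k,\eps}$. Let $s\geq0$ be least such that $V_\ell\leq W_\ell+s$ for all waiting $\ell$. We have $s\leq2k$. Lemma~\ref{lem:urgent}(1) gives
\begin{equation}\label{eq:lower}
V(y)\leq U(y)+g(y)+s\qquad\text{for all }y\in X.
\end{equation}
It therefore suffices to prove $s=0$. Let $s'=\max(0,s-\eps)$. We claim that, for all waiting $\ell$ and all $y\in I$,
\begin{equation}\label{eq:gain}
\min\bigl(V_\ell(y),F_\ell(y,V(y))\bigr)\leq W_\ell(y)+s'.
\end{equation}
This is clear if $W_\ell(y)=V_\ell(y)$. Otherwise $y\in X$ and $W_\ell(y)=U_\ell(y)+g(y)<k$. Then $U_\ell(y)<k$, so $U_\ell(y)\geq F_\ell(y,U(y))+\eps$. By~\eqref{eq:lower} and~\eqref{eq:sub},
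\[F_\ell(y,V(y))\leq F_\ell(y,U(y))+g(y)+s\leq W_\ell(y)+s-\eps,\]
which proves the claim.

For $\ell\in Q^-$, the left side of~\eqref{eq:gain} is $V_\ell(y)$. For $\ell\in Q^+$, it is $F_\ell(y,V(y))$. In that case we take the supremum over $y\geq x$ and use that $W_\ell$ is non-increasing. In both cases we obtain $V_\ell\leq W_\ell+s'$. So $s\leq s'$, that is, $s=0$.
\end{proof}

\subsection{A bounded number of plateaus}
The next lemma only concerns functions of one real variable. It selects the location to be frozen: among those farthest from their urgent value, it takes the one whose urgent value grows most slowly.

\begin{lem}\label{lem:leader}
Let $f_i,u_i$ be finitely many real functions on an interval $J$. Assume that all $f_i$ are non-decreasing, and that all $u_i$ and all $u_i-u_j$ are monotone. Let $N=\max(0,\max_i(u_i-f_i))$. Call \emph{shortcut} a function $g\colon[x,z]\to\Rp$, with $[x,z]\subseteq J$, such that
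\[g(x)<N(x),\qquad g(z)\geq N(z),\qquad\text{all }\max(f_i,u_i-g)\text{ are non-decreasing on }[x,z].\]
If there is no shortcut, then for every $x\in J$ with $N(x)>0$ there is an index $m$ such that
\[f_m(x)=\sup_{z\in J}\bigl(u_m(z)-N(z)\bigr).\]
\end{lem}
\begin{proof}
Write $i\preceq j$ when $u_j-u_i$ is non-decreasing. This is a total preorder. Let $C$ be the non-empty set of indices $i$ with $u_i(x)-f_i(x)=N(x)$, and let $m$ be a least element of $C$. Put $H=u_m-N$. Then $H\leq f_m$ and $H(x)=f_m(x)$. For $z\leq x$ we have $H(z)\leq f_m(z)\leq f_m(x)$.

Suppose that $H(z)>f_m(x)$ for some $z>x$. Choose $\eta>0$ smaller than $N(x)$, than $H(z)-f_m(x)$, and than $N(x)-u_i(x)+f_i(x)$ for all $i\notin C$. On $[x,z]$, define
\[g(y)=u_m(y)-f_m(x)-\eta .\]
Then $g(x)=N(x)-\eta>0$ and $g(z)=N(z)+H(z)-f_m(x)-\eta\geq N(z)\geq0$. As $g$ is monotone, it is non-negative.

If $m\preceq i$, then $u_i-g$ is non-decreasing, and so is $\max(f_i,u_i-g)$. Otherwise $i\notin C$ and $u_i-g$ is non-increasing. By the choice of $\eta$, it is below $f_i$ at $x$, hence on all of $[x,z]$. So $\max(f_i,u_i-g)=f_i$ is non-decreasing again. Thus $g$ is a shortcut, a contradiction.
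\end{proof}

The supremum in the lemma does not depend on $x$. So each index accounts for only one plateau. We also need a way to pass from finite sets to arbitrary ones.

\begin{lem}\label{lem:compact}
Let $n\geq1$ and $D\subseteq I$. If every finite subset of $D$ is covered by at most $q$ plateaus, then $D$ is covered by at most $qn$ plateaus.
\end{lem}
\begin{proof}
A subset of $D$ in which no two points share a plateau has at most $q$ elements. Take a largest one. Each of its points lies on at most $n$ plateaus, and by maximality these plateaus cover $D$.
\end{proof}

\begin{prop}\label{prop:key}
Let $\sys$ be $p$-ordered, with $n\geq1$ waiting locations. For every $k>0$, the set
\[D_k=\{x\in I_k\mid V(x)\neq U^{k,0}(x)\}\]
is covered by at most $pn^2$ plateaus.
\end{prop}
\begin{proof}
Let $J$ be the intersection of $I_k$ with an interval of the partition for $(k,0)$. We apply Lemma~\ref{lem:leader} on $J$ with $f_\ell=V_\ell$ and $u_\ell=U^{k,0}_\ell$, for $\ell\in Q^-$.

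Suppose that $g$ is a shortcut on $X=[x,z]$, and define $W$ as in Lemma~\ref{lem:compare}(1). For $\ell\in Q^-$, the function $W_\ell$ is at least $V_\ell$, is non-decreasing on $X$, and equals $V_\ell$ at $z$ and outside $X$. So it is non-decreasing on $I$, and Lemma~\ref{lem:compare}(1) gives $W=V$. This contradicts $g(x)<N(x)$. Hence there is no shortcut, and the points of $J$ with $N(x)>0$ are covered by at most $|Q^-|$ plateaus.

If $N(x)=0$, we apply Lemma~\ref{lem:compare}(1) with $X=\{x\}$ and $g=0$. The coordinates in $Q^-$ are unchanged, so we get $U^{k,0}(x)\leq V(x)$. Altogether, $U^{k,0}\leq V$ holds on $I_k$ outside at most $p|Q^-|$ plateaus.

Now let $\eps>0$. We repeat the argument with the partition for $(k,\eps)$, with $f_\ell=-V_\ell$ and $u_\ell=-U^{k,\eps}_\ell$ for $\ell\in Q^+$, and with Lemma~\ref{lem:compare}(2). This is possible because $\max(f_\ell,u_\ell-g)=-\min(V_\ell,U^{k,\eps}_\ell+g)$. We find that $V\leq U^{k,\eps}$ holds on $I_k$ outside at most $p|Q^+|$ plateaus.

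Let $Y\subseteq D_k$ be finite. By Lemma~\ref{lem:urgent}(2), if $\eps$ is small enough then $U^{k,0}\leq V\leq U^{k,\eps}$ fails at every point of $Y$. So $Y$ is covered by at most $pn$ plateaus, and Lemma~\ref{lem:compact} concludes.
\end{proof}

\subsection{Definable PTGs have definable values}

\begin{prop}\label{prop:definable}
Let $\str$ be o-minimal and let $(\sys^a)_a$ be a definable family of systems, with solutions $V^a$. Then $(a,x)\mapsto V^a(x)$ is definable. A formula for it is computable if the theory of $\str$ is decidable.
\end{prop}
\begin{proof}
We argue by induction on the number $n$ of waiting locations. For $n=0$, this is part of Lemma~\ref{lem:ordered}.

Let $n\geq1$, and let $p$ be given by Lemma~\ref{lem:ordered}. We omit $a$, as all formulas below are uniform in it. By~(M), the limit $U(x)=\lim_{k\to\infty}U^{k,0}(x)$ exists in $\Rbar^Q$, and it is definable.

Let $D$ be the set of $x\in\bigcup_kI_k$ with $V(x)\neq U(x)$. Every finite subset of $D$ is contained in $D_k$ for $k$ large enough. By Proposition~\ref{prop:key} and Lemma~\ref{lem:compact}, at most $pn^3$ plateaus cover $D$. The points outside $\bigcup_kI_k$ lie on the at most $2n$ plateaus of infinite value. So $V=U$ outside at most $q=pn^3+2n$ plateaus.

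Consider any list of at most $q$ tuples $(J_i,b_i,m_i,c_i)$. Its \emph{patchwork} is the following function $W$ on $I$. If $i$ is least with $x\in J_i$, then $W(x)$ is the value at $x$ of the solution of $\sys[J_i,b_i,m_i,c_i]$. If there is no such $i$, then $W(x)=U(x)$. A list is coded by a bounded number of reals. For each $m$, the systems $\sys[J,b,m,c]$ form a definable family with $n-1$ waiting locations. By the induction hypothesis, the patchworks therefore form a definable family of functions.

By Lemma~\ref{lem:freeze}, $V$ is a patchwork. It is also the greatest post-fixed point of $\Phi$. Hence
\[V_\ell(x)=\max\{W_\ell(x)\mid W\text{ is a patchwork and }W\leq\Phi(W)\}.\]
The condition $W\leq\Phi(W)$ is first-order in the code of $W$, so this is a first-order definition. Once $p$ is known, every step of its construction is effective.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
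Being a deadlock is a definable property. So the systems $\sys^w$ of the games $\game_a$ form a definable family with parameter $(a,w)$. By Proposition~\ref{prop:definable}, their solutions $V^{a,w}$ are uniformly definable. By Lemma~\ref{lem:value}(2), the greatest fixed point $V$ of $\Gamma$ is one of them. Hence
\[V_\ell(x)=\max\{V^{a,w}_\ell(x)\mid w\in\Rbar^Q\text{ and }V^{a,w}\leq\Gamma(V^{a,w})\},\]
which is a first-order definition, effective under the same assumption. Lemma~\ref{lem:value}(1) gives the value of live configurations. The value of any other configuration is $+\infty$ or a final cost.
\end{proof}

\subsection{Polynomial PTGs have at most exponentially many cutpoints}
Fix the degree $d$. A \emph{cutpoint} of a function with values in $\Rbar^Q$ is an interior point of its domain that has no neighbourhood on which each coordinate is a polynomial of degree at most $d$ or an infinite constant. On an open interval without cutpoints, each coordinate is a single such polynomial or constant.

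\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $s$ be the size of $\game$, and let $w$ be the value at $0$ of the greatest fixed point of $\Gamma$. The endpoints of the guards, together with $0$, cut $\Rp$ into $O(s)$ points and open intervals. On each such interval $J$, the enabled transitions and the deadlocks do not vary, so every system $\sys^w[J,b]$ is polynomial.

Consider these systems, and all those derived from them by restricting and freezing repeatedly. There are at most $|Q|$ rounds of freezing, each adding at most $|Q|$ atoms, so all have $O(s^2)$ atoms. By Lemma~\ref{lem:polyordered}, they are $p$-ordered for a common $p=2^{O(s^2)}$. Let $\beta_n$ be the supremum of the number of cutpoints of the solutions of those that have $n$ waiting locations. Lemma~\ref{lem:polyordered} gives $\beta_0\leq p$. We claim that, for $n\geq1$,
\begin{equation}\label{eq:rec}
\beta_n\leq p+(pn^2+2n)(\beta_{n-1}+2).
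\end{equation}

Let $X$ be a finite set of cutpoints of such a solution $V$. Choose $k$ so that every point of $X$ that is interior to $\bigcup_jI_j$ is interior to $I_k$. Take at most $pn^2$ plateaus that cover $D_k$, together with the at most $2n$ plateaus of infinite value. By Lemma~\ref{lem:freeze}, the closure of each contains at most $\beta_{n-1}+2$ cutpoints. Any other point of $X$ has a neighbourhood that avoids these plateaus. It is then interior to $I_k$, and $V=U^{k,0}$ around it. So it is one of the at most $p$ cutpoints of $U^{k,0}$. This proves~\eqref{eq:rec}.

By~\eqref{eq:rec} and Lemmas~\ref{lem:value} and~\ref{lem:freeze}, the greatest fixed point of $\Gamma$ has at most $\beta=2^{O(s^3)}$ cutpoints. This proves the first statement.

For the second, we may assume that $(\ell,x)$ is live. Then $\Val(\ell,x)>c$ holds if and only if there is a function $W$ with at most $\beta$ cutpoints such that
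\[W\leq\Gamma(W)\qquad\text{and}\qquad W_\ell(x)-P_\ell(x)>c.\]
Such a $W$ is coded by exponentially many reals: its cutpoints, its values at these points and at $0$, and the coefficients of its pieces. For $m\in Q^+$, the inequality $W_m\leq\Gamma(W)_m$ reads
\[\forall z\geq0\ \forall b\ \exists y\geq z\ \bigl(b<W_m(z)\Rightarrow b<F^{W(0)}_m(y,W(y))\bigr).\]
For the other locations it is a universal formula. We obtain a sentence over the real field of exponential size, with a fixed number of quantifier blocks. Such sentences can be decided in space polynomial in their size~\cite{Ren92}.
\end{proof}

\section{Towards more complex PTGs: deadlines}\label{sec:deadline}

In this section, $\game$ is a classical PTG. For $T\geq0$, let $\DVal(\ell,T)$ be the value of $(\ell,0)$ when all plays of duration greater than $T$ are given the price $+\infty$. The function $\DVal(\ell,\cdot)$ is non-increasing. It describes the trade-off between the time and the cost that \Min{} can guarantee together.

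\subsection{Undecidability with negative rates}

\begin{thm}\label{thm:undec}
There is a classical one-clock PTG with a location $\ell_0$ such that it is undecidable, given a rational $T\in[6,7]$, whether $\DVal(\ell_0,T)\leq500-200\,T$. This PTG has closed guards, no urgent location, final cost $0$, negative rates and non-negative transition weights.
\end{thm}

We simulate a counter machine. The encoding of the counters, and their verification by repeated multiplication, come from~\cite{GOVW}. Letting \Min{} quit at a price that shrinks as the simulation proceeds goes back to~\cite{BJM15}. The new point is to do without a second clock, and the obstacle is that a deadline can only punish \Min{} for being late. We therefore run the simulation at a negative rate. The accumulated cost then records the elapsed time with the opposite sign, and being early can be punished as well.

\begin{proof}
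We name the two counters of a machine $2$ and $3$. An instruction $q$ halts, or increments a counter $p$ and goes to $q'$, or tests a counter $p$. A test goes to $q'$ if the counter is zero, and otherwise decrements it and goes to $q''$. Fix a deterministic machine for which it is undecidable, given $i\in\mathbb N$, whether it halts when the counters initially hold $i$ and $0$~\cite{Min67}.

Let $T=6+2^{-i}$. The \emph{date} is the elapsed time minus $2^{-i}$. Thus a play starts at date $-2^{-i}$, and the deadline is date $6$. The \emph{excess} of a completed play is its price minus $(500-200\,T)$. We build a game, independent of $i$, in which \Min{} can guarantee an arbitrarily small excess if and only if the machine does not halt.

The game has \emph{main} locations, which belong to \Min{} and have rate $-200$, and \emph{check} locations, which belong to \Max{} and have rate $-400$. All transitions leaving these have guard $x\leq2$ and weight $0$. The clock is reset exactly on the transitions that enter a main location. We write $E$ for the total time spent so far in check locations.

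\smallskip\noindent\textbf{Exits.}
Let $\phi(z,z')=\alpha z+\beta z'+\gamma$ have integer coefficients with $|\alpha|+|\beta|\leq180$. The \emph{exit} $\phi$ consists of two further locations of \Min. The first has rate $-200-\beta$, and a transition to the second with guard $x=2$ and weight $0$. The second has rate $-200-\alpha-\beta$, and a transition to the final location with guard $x\leq7$ and weight $500+\gamma+4\alpha+6\beta$.

Suppose that a play enters this exit at date $z'$, and that the last main location was entered at date $z\geq-1$. The second location is reached at date $z+2$. If $z>4$, the deadline is missed. Otherwise, as the rate is negative, the best choice of \Min{} is to wait until date $6$, which the guard allows. The price is then
\[-200\,T-200E-\beta(z+2-z')-(\alpha+\beta)(4-z)+500+\gamma+4\alpha+6\beta .\]
After simplification:
\begin{equation}\label{eq:exit}
\text{the excess is at least }\phi(z,z')-200E,\text{ and \Min{} can obtain equality if }z\leq4 .
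\end{equation}

\smallskip\noindent\textbf{The game.}
For a rational $r$ and a set $M$ of main locations, an \emph{$r$-step to $M$} is a transition to a fresh check location. From there, \Max{} may go to any location of $M$, or to either exit $\pm30(z'-rz)$.

Let $S_0=\{2,3,5\}$. The main locations are the instructions, with $\ell_0$ the initial one, and locations $\mathit{flip}_S$ and $\mathit{grow}_S$ for $S\in\{S_0,S_0\setminus\{2\},S_0\setminus\{3\}\}$. Their transitions are as follows.
\begin{itemize}
\item An increment of $p$ has a $\frac1{5p}$-step to $\{q'\}$.
\item A test of $p$ has a $\frac15$-step to $\{q',\mathit{flip}_{S_0\setminus\{p\}}\}$, by which \Min{} \emph{claims} that the counter is zero. It also has a $\frac p5$-step to $\{q'',\mathit{flip}_{S_0}\}$, by which \Min{} claims the opposite.
\item From every instruction, including the halting ones, \Min{} may \emph{quit} to the exit $-z$.
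\item Location $\mathit{flip}_S$ has a $(-1)$-step to $\{\mathit{grow}_S\}$.
\item Location $\mathit{grow}_S$ has an $r$-step to $\{\mathit{grow}_S\}$ for each $r\in S$. From it, \Min{} may also \emph{finish}, by going to a check location that leads only to the exits $\pm(z-1)$.
\item From every main location, \Min{} may \emph{escape} to the exit with constant function $1$.
\end{itemize}
All these exits have integer coefficients with $|\alpha|+|\beta|\leq180$ and $|\gamma+4\alpha+6\beta|\leq420$. So the rates and weights have the announced signs.

The \emph{ideal date} $h$ of a finite play is $-2^{-i}$ times the product of the ratios $r$ of its steps. After $j$ instructions with true claims only, we have $h=-2^{-c_2}3^{-c_3}5^{-j}$, where $c_2,c_3$ are the contents of the counters. Suppose that \Max{} moves to $\mathit{flip}_S$ after a claim, all earlier claims being true. Then:
\begin{equation}\label{eq:claim}
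\text{the claim is true if and only if $1/|h|$ is a product of elements of $S$.}
\end{equation}
Indeed, a false claim of zero leaves a factor $p$ in $1/|h|$. After a false claim of non-zero, $1/|h|$ is not an integer.

\smallskip\noindent\textbf{If the machine does not halt.}
Fix $j\in\mathbb N$. Player \Min{} makes true claims and quits after $j$ instructions. If it is sent to $\mathit{flip}_S$, it uses~\eqref{eq:claim} to choose steps that bring $h$ to $1$, and then finishes. Before each step it waits until the new ideal date, or does not wait if that date has passed. As an exception, it escapes at once if it enters a main location with $E\geq1$. It plays optimally in exits. All plays conforming with this strategy are finite.

The ideal dates increase within $[-1,1]$. By induction, each main location is entered at a date $z$ with $h\leq z\leq h+E$, and the delays of \Min{} are at most $2$. The same bounds hold for the date $z'$ at which \Max{} leaves the check location of a step, with the updated $h$ and $E$. As long as $E<1$ we have $z<2$, and the next main location is entered at most $2$ time units later. So $z\leq4$ always holds.

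We can now apply~\eqref{eq:exit}. The exits of a step have $\phi\leq30(1+|r|)E\leq180E$. Finishing and escaping give $\phi\leq E$. Quitting gives $\phi\leq-h\leq5^{-j}$. So the excess is at most $5^{-j}$. As $j$ is arbitrary, $\DVal(\ell_0,T)\leq500-200\,T$.

\smallskip\noindent\textbf{If the machine halts after $N$ instructions.}
Suppose that a strategy of \Min{} guarantees an excess of at most $\eps$, where $0<\eps<1$. We derive a contradiction for small $\eps$.

Let \Max{} never wait and never take the exit of a step. It follows the machine as long as claims are true, and moves to $\mathit{flip}_S$ after the first false claim. The resulting play must reach an exit, and \Min{} cannot escape. Since \Max{} could have taken the exits of any step, \eqref{eq:exit} shows that $|z'-rz|\leq\eps$ at every $r$-step.

The simulation has at most $N$ steps, with ratios in $[\frac1{15},1]$. During the simulation we thus have $|z-h|\leq N\eps$ and $-h\geq2^{-i}15^{-N}$. Quitting would give an excess of at least $2^{-i}15^{-N}-N\eps$, which exceeds $\eps$ when $\eps$ is small. So \Min{} makes a false claim.

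Let $\mu=|h|$ just after this claim. The play enters $\mathit{grow}_S$ at a date $z_0$ with $|z_0-\mu|\leq(N+1)\eps$. It then makes steps with ratios $r_1,\ldots,r_t\in S$, which end at dates $z_1,\ldots,z_t$, and finishes. By~\eqref{eq:exit}, $|z_t-1|\leq\eps$. Let $K_j=r_1\cdots r_j\geq2^j$, with $K_0=1$. Then $|z_j/K_j-z_{j-1}/K_{j-1}|\leq2^{-j}\eps$, and therefore
\[|1/K_t-\mu|\leq(N+3)\eps .\]
The inverses of the products of elements of $S$ accumulate only at $0$. By~\eqref{eq:claim}, $\mu$ is at positive distance from them. Finally, there are at most $N$ possible pairs $(\mu,S)$, whatever $\eps$ is. This is a contradiction for small $\eps$. Hence $\DVal(\ell_0,T)>500-200\,T$.
\end{proof}

\subsection{Decidability without small negative cycles}
The reduction uses cycles that are both arbitrarily short and of arbitrarily small negative cost. We show that such cycles are necessary.

\begin{defi}
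A classical PTG is \emph{separated} if there is $\kappa>0$ such that every play of negative cost that starts and ends in the same configuration $(\ell,0)$ has cost at most $-\kappa$ or duration at least $\kappa$.
\end{defi}

The negative-reset-acyclic games of~\cite[Section~6]{BGH22} are those in which, for some $\kappa>0$, all such plays have cost less than $-\kappa$. So they are separated. Games with rates in $[0,\Pi]$ and arbitrary integer transition weights are separated too, with $\kappa=1/(2\Pi+2)$. Indeed, the weights along a play of negative cost sum to at most $-1$. If its duration is less than $\kappa$, its cost is therefore at most $-1/2$.

\begin{thm}\label{thm:dec}
Let $\game$ be a separated classical one-clock PTG, for instance one with non-negative rates or a negative-reset-acyclic one, and let $T\geq0$ be rational. On $[0,T]$, each function $\DVal(\ell,\cdot)$ has finitely many pieces, which are affine or infinite, with rational coefficients and endpoints. It can be computed from $\game$ and $T$.
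\end{thm}
\begin{proof}
We work with functions $W\colon L\times[0,T]\to\Rbar$, whose second argument is the remaining time. Here, definable means definable in $(\R,<,+,1)$.

\smallskip\noindent\textbf{Playing until the first reset.}
For $\tau\in[0,T]$, we define a PTG $\game[W,\tau]$ without resets. Each resetting transition of $\game$, with destination $\ell'$ say, loses its reset and is redirected to a new final location with final cost $W(\ell',\tau-x)$. All final costs, old and new, are set to $+\infty$ for $x>\tau$. Let $\Psi(W)(\ell,\tau)$ be the value of $(\ell,0)$ in $\game[W,\tau]$.

The operator $\Psi$ is monotone, and it preserves being non-increasing in $\tau$. By Theorem~\ref{thm:main}, applied with the parameter $\tau$, it effectively preserves definability. We have $\DVal\leq\Psi(\DVal)$, since \Min{} can change strategy after the first reset.

Moreover, $W\leq\Psi(W)$ implies $W\leq\DVal$. To see this, fix a strategy of \Min{} in $\game$ and a real $b<W(\ell,\tau)$. Some conforming completed play of $\game[W,\tau]$ has price greater than $b$. If it ends with a former reset to $\ell'$, with cost $c$ and duration $x\leq\tau$, then $b-c<W(\ell',\tau-x)$, and we repeat the argument from there. Whether or not this process stops, it yields a conforming completed play of $\game$ whose price under the deadline $\tau$ exceeds $b$.

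\smallskip\noindent\textbf{An initial estimate.}
As in~\cite{VO26}, we use that the rates have a bounded effect in bounded time. Let $Z$ be the function $\DVal$ of the game in which all rates and final costs are set to $0$. Let $C$ be $T$ times the largest absolute rate, plus the largest absolute final cost on $[0,T]$. Then $Z-C\leq\DVal\leq Z+C$.

To compute $Z(\ell,\tau)$, add a second clock that starts at $T-\tau$ and is never reset. After scaling the constants to integers, region equivalence~\cite{AD94} is a time-abstract bisimulation of finite index. It preserves the owners, the transition weights and the deadline. So $Z$ is read from the values of a finite min-cost reachability game, which are computable, including the infinite ones~\cite{BGHM17}. Thus $Z$ is a computable step function with rational steps. Let $B$ bound the absolute values of its finite values.

\smallskip\noindent\textbf{The algorithm.}
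Let $W_0=Z+C$ and $W_{j+1}=\min(W_j,\Psi(W_j))$. These functions are effectively definable, non-increasing in $\tau$, and at least $\DVal$. We compute them until $W_{k+1}=W_k$, which is a decidable test. At that point $W_k\leq\Psi(W_k)$, so $W_k=\DVal$. Quantifier elimination gives the announced description.

\smallskip\noindent\textbf{Termination.}
Suppose that $W_{k+1}\neq W_k$. For $j=k,k-1,\ldots,0$, we construct a location $\ell_j$ and reals $\tau_j,b_j$ with
\begin{equation}\label{eq:chain}
W_{j+1}(\ell_j,\tau_j)<b_j<W_j(\ell_j,\tau_j).
\end{equation}
They exist for $j=k$. If they are given for some $j\geq1$, then
\[\Psi(W_j)(\ell_j,\tau_j)<b_j<\Psi(W_{j-1})(\ell_j,\tau_j).\]
Take a strategy of \Min{} that guarantees less than $b_j$ from $(\ell_j,0)$ in $\game[W_j,\tau_j]$. Some completed play conforming with it has price greater than $b_j$ in $\game[W_{j-1},\tau_j]$. As its two prices differ, this play ends with a former reset, after a duration $x\leq\tau_j$. Let $c$ be its cost and let $\ell_{j-1}$ be the destination of that reset in $\game$. Then $\tau_{j-1}=\tau_j-x$ and $b_{j-1}=b_j-c$ satisfy~\eqref{eq:chain}.

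These plays concatenate to a play of $\game$. By~\eqref{eq:chain}, $Z(\ell_j,\tau_j)-C<b_j<Z(\ell_j,\tau_j)+C$. So $Z(\ell_j,\tau_j)$ is finite and $|b_j|\leq B+C$. Suppose that $\ell_i=\ell_j=\ell$ with $i>j$. Then $\tau_j\leq\tau_i$, and
\[b_i<W_i(\ell,\tau_i)\leq W_{j+1}(\ell,\tau_i)\leq W_{j+1}(\ell,\tau_j)<b_j .\]
The cycle between these two visits to $(\ell,0)$ thus has negative cost $b_i-b_j$, and its duration is $\tau_i-\tau_j$. As $\game$ is separated, $b_j-\tau_j\geq b_i-\tau_i+\kappa$. All numbers $b_j-\tau_j$ lie in an interval of length $2B+2C+T$. Hence $k<|L|\bigl(1+(2B+2C+T)/\kappa\bigr)$, and the algorithm stops.
\end{proof}

\section{Conclusion}

The decidability of turn-based one-clock PTGs does not depend on linear prices, integer weights or a bounded clock. It extends to semialgebraic prices with additive waiting costs, because the value differs from that of an urgent game on boundedly many plateaus only. It does not survive a deadline. There, the short reset cycles of small negative cost are enough to simulate a counter machine, and classical games without them remain decidable.

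Several questions are left open. For polynomial prices, the value problem lies between the PSPACE lower bound of~\cite{FIS20} and EXPSPACE. We compute values, but we give no finite description of almost optimal strategies for nonlinear prices. Finally, the game of Theorem~\ref{thm:undec} uses many distinct rates, and we do not know whether deadlines are decidable when only one rate is negative.

\begin{thebibliography}{BGHM17}

\bibitem[ABM04]{ABM04} R.~Alur, M.~Bernadsky and P.~Madhusudan. Optimal reachability for weighted timed games. In \emph{ICALP}, 2004.

\bibitem[AD94]{AD94} R.~Alur and D.~L. Dill. A theory of timed automata. \emph{Theoretical Computer Science}, 126(2):183--235, 1994.

\bibitem[BBC09]{BBC09} P.~Bouyer, T.~Brihaye and F.~Chevalier. Weighted o-minimal hybrid systems. \emph{Annals of Pure and Applied Logic}, 161(3), 2009.

\bibitem[BBR05]{BBR05} T.~Brihaye, V.~Bruy\`ere and J.-F. Raskin. On optimal timed strategies. In \emph{FORMATS}, 2005.

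\bibitem[BCFL04]{BCFL04} P.~Bouyer, F.~Cassez, E.~Fleury and K.~G. Larsen. Optimal strategies in priced timed game automata. In \emph{FSTTCS}, 2004.

\bibitem[BGH$^+$22]{BGH22} T.~Brihaye, G.~Geeraerts, A.~Haddad, E.~Lefaucheux and B.~Monmege. One-clock priced timed games with negative weights. \emph{Logical Methods in Computer Science}, 18(3):17:1--17:51, 2022.

\bibitem[BGHM17]{BGHM17} T.~Brihaye, G.~Geeraerts, A.~Haddad and B.~Monmege. Pseudopolynomial iterative algorithm to solve total-payoff games and min-cost reachability games. \emph{Acta Informatica}, 54(1), 2017.

\bibitem[BGV15]{BGV15} J.~Bolte, S.~Gaubert and G.~Vigeral. Definable zero-sum stochastic games. \emph{Mathematics of Operations Research}, 40(1), 2015.

\bibitem[BJM15]{BJM15} P.~Bouyer, S.~Jaziri and N.~Markey. On the value problem in weighted timed games. In \emph{CONCUR}, 2015.

\bibitem[BKT16]{BKT16} D.~Bhave, S.~N. Krishna and A.~Trivedi. On nonlinear prices in timed automata. arXiv:1612.04976, 2016.

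\bibitem[BLMR06]{BLMR06} P.~Bouyer, K.~G. Larsen, N.~Markey and J.~I. Rasmussen. Almost optimal strategies in one clock priced timed games. In \emph{FSTTCS}, 2006.

\bibitem[CIL92]{CIL92} M.~G. Crandall, H.~Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bulletin of the AMS}, 27(1), 1992.

\bibitem[FIS20]{FIS20} J.~Fearnley, R.~Ibsen-Jensen and R.~Savani. One-clock priced timed games are PSPACE-hard. In \emph{LICS}, 2020.

\bibitem[GOVW]{GOVW} Q.~Guilmant, J.~Ouaknine, I.~Vialard and A.~Wuttke. (Un)decidability of two-clock weighted timed games. arXiv:2507.10550.

\bibitem[HIM13]{HIM13} T.~D. Hansen, R.~Ibsen-Jensen and P.~B. Miltersen. A faster algorithm for solving one-clock priced timed games. In \emph{CONCUR}, 2013.

\bibitem[JT08]{JT08} M.~Jurdzi\'nski and A.~Trivedi. Concavely-priced timed automata. In \emph{FORMATS}, 2008.

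\bibitem[Min67]{Min67} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem[MPR22]{MPR22} B.~Monmege, J.~Parreaux and P.-A. Reynier. Decidability of one-clock weighted timed games with arbitrary weights. In \emph{CONCUR}, 2022. Extended version: arXiv:2207.01608.

\bibitem[MW96]{MW96} A.~Macintyre and A.~J. Wilkie. On the decidability of the real exponential field. In \emph{Kreiseliana}. A~K Peters, 1996.

\bibitem[Ren92]{Ren92} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, I--III. \emph{Journal of Symbolic Computation}, 13(3), 1992.

\bibitem[Rut11]{Rut11} M.~Rutkowski. Two-player reachability-price games on single-clock timed automata. In \emph{QAPL}, 2011.

\bibitem[vdD98]{vdD98} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[VO26]{VO26} I.~Vialard and J.~Ouaknine. Approximating the value of time-bounded weighted timed games. arXiv:2610.21487, 2026.

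\bibitem[Wil96]{Wil96} A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the AMS}, 9(4), 1996.

\end{thebibliography}

\end{document}
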